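\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\e{\epsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\bf Sharp H\"older Exponents for Planar Optimal Transport\\ When Both Densities Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the interior regularity of optimal maps for the quadratic cost, with convex target, when both densities are bounded away from zero and infinity and both have jumps. In the plane, for piecewise continuous densities that jump across Lipschitz curves, the map and its inverse are locally H\"older continuous with an exponent above $1/3$, however large the jumps are. For $C^{2,1}$ curves they are locally H\"older continuous with exponent $1/2$. Both numbers are sharp. No exponent above $1/3$ works for all sizes of jumps, even for $C^{2,\beta}$ curves with $\beta<1$, and an explicit example with jumps across two parabolas has exponent exactly $1/2$. In any dimension, for piecewise Lipschitz densities that jump across finitely many hyperplanes, the map is locally Lipschitz up to a factor $\exp(C\sqrt{\log(1/r)})$ at distance $r$. This last estimate also holds for Lipschitz weak solutions of the parabolic optimal transport equation.
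\end{abstract}

\section{Introduction}

\subsection{The Optimal Transport Problem with Jumps}

Optimal transport seeks the least expensive rearrangement of one distribution of mass into another. Let $\Omega,\Omega^*\subset\R^n$ be bounded open sets, with $\Omega^*$ convex. Let $f$ and $g$ be densities on them with equal mass and
\begin{equation}\label{bounds}
\Lambda^{-1}\le f,g\le\Lambda .
\end{equation}
For the quadratic cost, the optimal map is $T=\nabla u$ with $u$ convex \cite{Brenier}, and
\begin{equation}\label{OT}\tag{O-T}
\det D^2u=\frac{f(x)}{g(\nabla u)} .
\end{equation}
For smooth data on uniformly convex domains, $u$ is the long-time limit \cite{AK,Kitagawa} of the flow
\begin{equation}\label{POT}\tag{Parabolic O-T}
v_t=\log\det D^2v-\log\frac{f(x)}{g(\nabla v)} .
\end{equation}
Brauer, Krawick and Santana \cite{BKS} discretized this flow for $n=1$. In one of their experiments both $f$ and $g$ jump, and the computed map shows nothing worse than corners. They call for a mathematical treatment of piecewise data and for work in higher dimensions. We take up a question underlying both requests: how regular is the optimal map when both densities jump?

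On an interval $T$ is always bi-Lipschitz. In the plane, the jump curve of $f$ can cross the preimage of the jump curve of $g$, which is a free boundary. Caffarelli \cite{C91,C92} proved under \eqref{bounds} alone that $u$ is strictly convex and locally $C^{1,\alpha}$ in $\Omega$. Wang's examples \cite{Wang} show that in this generality $\alpha$ must tend to zero as $\Lambda\to\infty$. For piecewise data we obtain exponents that do not deteriorate with $\Lambda$.

\begin{center}\small
\begin{tabular}{||l|c|l|l||}
\hline
Jump sets of $f$ and $g$ & $n$ & Local exponent of $T^{\pm1}$ & Sharpness\\
\hline\hline
Lipschitz curves & $2$ & $1/3+\delta(\Lambda)$ & $\delta\to0$, even for $C^{2,\beta}$ curves, $\beta<1$\\
\hline
$C^{2,1}$ curves & $2$ & $1/2$ & attained for two parabolas\\
\hline
finitely many hyperplanes & any & every exponent below $1$ & $T$ need not be Lipschitz\\
\hline
\end{tabular}
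\end{center}

In the last row the densities are Lipschitz between the hyperplanes. In the first two rows they are as follows.

\begin{definition}
A planar density $f$ is \emph{piecewise continuous with Lipschitz interface} if near each point, in suitable orthonormal coordinates centered there,
\[
f=f_\pm\quad\text{on }\{\pm(x_2-\gamma(x_1))>0\},
\]
where $f_+$ and $f_-$ are continuous in a full neighborhood, $\gamma$ is Lipschitz and $\gamma(0)=0$. Interfaces of class $C^{2,\beta}$ are defined in the same way. Where $f$ is continuous one takes $f_+=f_-$ and $\gamma=0$.
\end{definition}

The closest earlier work concerns boundaries, where a density drops to zero. Savin and Yu \cite{SY} proved $C^{1,1-\e}$ regularity of $u$ for uniform densities on planar convex domains. Collins and Tong \cite{CT} extended this to all dimensions and Dini continuous densities by a monotonicity formula; see also \cite{CFT,Yuan}. The exponent $1/2$ occurs in the work of Mooney and Rakshit \cite{MR} on planar sources with holes, where the target density has no interior jump.

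Our main tool is a Hopf lemma in a quadrant, valid for coefficients that are only bounded and monotone. We apply it after the classical partial Legendre transform. For hyperplanes we follow the strategy of \cite{CT}, with a different monotone quantity adapted to \eqref{POT}. The examples glue power functions in sectors, as Kellogg \cite{Kellogg} and Piccinini and Spagnolo \cite{PS} did for linear equations.

\subsection{Sections and Rescaling}

\begin{definition}
A \emph{solution} on an open convex set $D\subset\R^n$, with densities $f,g$ obeying \eqref{bounds}, is a strictly convex $u\in C^1(D)$ such that $\int_{\nabla u(E)}g=\int_Ef$ for all Borel sets $E\subset D$.
\end{definition}

By \cite{C92}, the optimal potential is a solution on each ball in $\Omega$. The gradient $T$ of a solution is a homeomorphism onto an open set. Near each point of that set, the Legendre transform $u^*$ is a solution with $f$ and $g$ exchanged.

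The \emph{section} of height $h$ at $x$ and its diameter are
\[
S_h(x)=\{x'\in D:u(x')<u(x)+T(x)\cdot(x'-x)+h\},\qquad d(x,h)=\diam S_h(x).
\]
We abbreviate $S_h(0)$ to $S_h$. If $\det L=1$, then
\begin{equation}\label{rescale}
\tilde u(z)=h^{-1}\big[u(x+\sqrt h\,Lz)-u(x)-T(x)\cdot\sqrt h\,Lz\big]
\end{equation}
is a solution with densities $f(x+\sqrt h\,Lz)$ and $g(T(x)+\sqrt h\,L^{-\top}z)$.

We use three standard facts \cite{C91,Figalli,Gutierrez}. The constants depend only on $n$ and on positive upper and lower bounds for the density of the Monge--Amp\`ere measure. The sign $\approx$ means comparable up to such constants.
\begin{itemize}
\item[(S1)] If $S_{2h}(x)\Subset D$, then $L$ can be chosen so that $\tilde u$ is \emph{normalized}. This means that $\tilde u(0)=0$, $\nabla\tilde u(0)=0$, $S_2$ is compactly contained in the domain, and both $S_1$ and $\nabla\tilde u(S_1)$ lie between $B_{1/C}$ and $B_C$. In particular $|S_h(x)|\approx h^{n/2}$. One may multiply $L$ on the right by any rotation.
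\item[(S2)] If $S_{2h}\Subset D$ and $0<\theta\le1$, then $c\,\theta^{1-c}S_h\subset S_{\theta h}\subset C\theta^{c}S_h$.
\item[(S3)] If $x_j\to x_0\in D$ and $h_j\to0$, a subsequence of the normalized rescalings converges in $C^1_{\rm loc}(\R^n)$. The limit is normalized and strictly convex, and its gradient maps onto $\R^n$.
\end{itemize}
In (S3) we may assume that the rescaled densities converge weak-$*$. The identity $\int\varphi(\nabla u)f=\int\varphi g$, for $\varphi$ continuous with compact support, then passes to the limit. So the limit is a solution, which we call a \emph{blow-up}.

H\"older estimates follow from bounds on diameters. Since $x'\in\overline{S_h(x)}$ for $h=|T(x)-T(x')|\,|x-x'|$,
\begin{equation}\label{holder}
d(x,h)\le Ch^\mu\ \text{ for $x$ near $x_0$ and small $h$}
\quad\Longrightarrow\quad
T^{-1}\in C^{0,\mu/(1-\mu)}\ \text{ near }T(x_0).
\end{equation}
The same statement for $u^*$ controls $T$.

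\subsection{Structure of the Paper}

Section \ref{sec:lip} proves the exponent $1/3$. Section \ref{sec:flat} treats hyperplanes and the parabolic equation. Section \ref{sec:smooth} combines these results to obtain the exponent $1/2$. The singular maps are constructed in Section \ref{sec:ex}. An error estimate needed in Section \ref{sec:flat} is left to the appendix.

\section{Jumps Across Lipschitz Curves}\label{sec:lip}

\begin{theorem}\label{thm:third}
Let $u$ be a planar solution whose densities are piecewise continuous with Lipschitz interfaces. There is $\mu>1/4$, depending only on $\Lambda$, such that $d(x,h)=O(h^\mu)$ as $h\to0$, locally uniformly in $x$. Consequently $T$ and $T^{-1}$ are locally $C^{0,1/3+\delta}$, with $\delta=\delta(\Lambda)>0$.
\end{theorem}

When a long thin section is normalized, $f$ and $g$ become almost monotone in perpendicular directions. We first prove a linear estimate that uses both monotonicities at once.

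\subsection{A Hopf Lemma in a Quadrant}

Let $Q_r=\{(p,q):p,q>0,\ p^2+q^2<r^2\}$.

\begin{lemma}\label{lem:hopf}
Let $f,g,\omega$ be smooth on $\overline{Q_\rho}$. Assume \eqref{bounds} and
\begin{equation}\label{adjoint}
\omega>0,\qquad f_q\ge0,\qquad g_p\ge0,\qquad (g\omega)_{pp}+(f\omega)_{qq}=0 .
\end{equation}
Then for $0<r\le\rho/4$,
\[
\int_r^{\rho/2}\frac{\omega(p,0)}{p^3}\,dp\le\frac{C(\Lambda)}{r^4}\int_{Q_r}\omega .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a problem in six dimensions.}
Write $z=(\sigma,\tau)\in\R^3\times\R^3$, $p=|\sigma|$, $q=|\tau|$. Then $f$ and $g$ are Lipschitz functions of $z$. Fix $s\in(r/4,r/2)$ and a constant $H_0>0$, and solve
\[
g\,\Delta_\sigma H+f\,\Delta_\tau H=0\ \text{ in }B_\rho\setminus\overline{B_s},\qquad
H=H_0\ \text{ on }\partial B_s,\qquad H=0\ \text{ on }\partial B_\rho .
\]
By Schauder theory \cite{GT}, $H$ is $C^2$ on the closed annulus and smooth where $p,q>0$. By uniqueness it depends only on $(p,q)$. Inside the annulus $0<H<H_0$.

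The Krylov--Safonov Harnack inequality \cite[Chapter 9]{GT} shows that all values of $H_0-H$ on $\partial B_{2s}$ are comparable. Choose $H_0$ so that they are $\approx s^{-4}$. In $B_{2s}\setminus B_s$, compare $H_0-H$ with multiples of the subsolution $|z|^2-s^2$ and of the supersolution $s^{-N}-|z|^{-N}$, where $N=N(\Lambda)$ is large. This gives
\begin{equation}\label{inner}
|\nabla H|\approx s^{-5}\quad\text{on }\partial B_s .
\end{equation}

\emph{Step 2: $H$ decreases in both variables.}
The function $\psi=pqH$ solves $g\psi_{pp}+f\psi_{qq}=0$ in $Q_\rho\setminus\overline{Q_s}$. Set $\Phi=q\psi_q-\psi=pq^2H_q$. Then $\Phi_q=q\psi_{qq}$ and $\Phi_{pp}=q^2(\psi_{pp}/q)_q$, so
\[
\Phi_{pp}+q^2\Big(\frac{f}{g\,q^2}\,\Phi_q\Big)_q=0 .
\]
This equation has no zeroth order term. The function $\Phi$ is continuous up to the boundary and vanishes on the axes. It is nonpositive on the two arcs, where $\nabla H$ is a nonpositive multiple of $z$. The strong maximum principle gives $H_q\le0$. Exchanging the variables gives $H_p\le0$.

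\emph{Step 3: a lower bound for $H$.}
The Lipschitz field $X=(g\nabla_\sigma H,f\nabla_\tau H)$ satisfies
\[
\operatorname{div}X=g_pH_p+f_qH_q\le0 .
\]
Hence its inward flux through $\partial B_R$ is nondecreasing in $R$. By \eqref{inner}, that flux is at least $c$. Integrate over the radii in $(R,2R)$, where $2s\le R\le\rho/4$:
\[
cR\le\int_{B_{2R}\setminus B_R}|\nabla H|
\le CR^4\int_{Q_{2R}\setminus Q_R}(-H_p-H_q)\,dp\,dq
\le CR^5\sup_{B_{2R}\setminus B_R}H .
\]
With the Harnack inequality, this yields
\begin{equation}\label{lower}
H\ge c|z|^{-4}\quad\text{for }2s\le|z|\le\rho/2 .
\end{equation}

\emph{Step 4: testing the equation.}
Extend $\psi$ continuously to $Q_s$ by $\psi=H_0pq$. The field
\[
Y=\big(g\omega\psi_p-\psi(g\omega)_p,\ f\omega\psi_q-\psi(f\omega)_q\big)
\]
is divergence free on each side of the arc $A_s$ of radius $s$. Since $\psi\ge0$ vanishes on $\partial Q_\rho$, the outward component of $Y$ is nonpositive there. On $\{q=0\}$ it equals $-f\omega pH$. By \eqref{inner}, the jump of $Y$ across $A_s$ has size at most $Cs^{-3}\omega$. The divergence theorem and \eqref{lower} therefore give
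\[
\int_r^{\rho/2}\frac{\omega(p,0)}{p^3}\,dp\le Cs^{-3}\int_{A_s}\omega .
\]
Averaging over $s\in(r/4,r/2)$ proves the lemma.
\end{proof}

\subsection{Monotone Densities}

\begin{lemma}\label{lem:mono}
Let $u$ be a normalized solution on $\R^2$ with $\nabla u(\R^2)=\R^2$. Suppose that $f$ is monotone in $x_2$ and $g$ is monotone in $y_1$, meaning that each of the distributions $\partial_2f$ and $\partial_1g$ has one sign. Then
\[
\sup_{S_h}|x_1|\le Ch^{1/(4-\delta_0)}\qquad(0<h\le1),
\]
where $C$ and $\delta_0\in(0,1)$ depend only on $\Lambda$.
\end{lemma}

\begin{proof}
After reflecting $(x_1,y_1)$ or $(x_2,y_2)$, we may assume that both derivatives are nonnegative.

We may also assume that $u,f,g$ are smooth. Indeed, take a disc $B\supset\nabla u(\overline{S_3})$. Mollify $f$ and $g$, and multiply $f$ by a constant tending to one so that the masses on $(\nabla u)^{-1}(B)$ and $B$ agree. Monotonicity is preserved. The new optimal potentials are smooth in the interior \cite{C90,C92}. By stability of optimal maps they converge locally uniformly to $u$, up to constants. Once their minimum points are moved to the origin, they are normalized with slightly larger constants. The argument below uses only $S_2$, so it applies to them and passes to the limit.

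Take $p=x_1$ and $q=y_2=u_2(x)$ as coordinates. Since $u_{22}>0$, this is a diffeomorphism of $S_2$ onto its image. Put $\omega=1/(g\,u_{22})$. Viewing $x_2$ and $y_1=u_1$ as functions of $(p,q)$, we get from \eqref{OT}
\begin{equation}\label{CR}
\partial_qx_2=g\omega,\qquad \partial_py_1=f\omega,\qquad \partial_px_2+\partial_qy_1=0 .
\end{equation}
The first two identities show that $f_q\ge0$ and $g_p\ge0$. Applying $\partial_p\partial_q$ to the third gives the equation in \eqref{adjoint}.

Let $a(h)=\sup_{S_h}x_1$. By (S1), $a(h)\approx\sup_{S_h}|x_1|$. The inverse function of $a$ is the convex function
\[
m(p)=\min_{x_2}u(p,x_2),\qquad p\ge0 .
\]
By (S2), $m(Kp)\le CK^Cm(p)$ for $K\ge1$ and $Kp\le a(1)$. In particular $m(p)\ge cp^C$.

We claim that
\begin{equation}\label{pq}
|p|+|q|\ge c\,a(h)\quad\text{on }\partial S_h .
\end{equation}
Normalize $S_h$ by a lower triangular matrix $L$ with diagonal entries $l$ and $1/l$, where $l>0$. In the normalized variables $\tilde x,\tilde y$ we have $(p,q)=l\sqrt h\,(\tilde x_1,\tilde y_2)$ and $a(h)\approx l\sqrt h$. On the boundary of the section, convexity and (S1) give $1\le\tilde x\cdot\tilde y\le C(|\tilde x_1|+|\tilde y_2|)$. This proves \eqref{pq}.

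It follows that the $(p,q)$ image of $S_1$ contains $\overline{Q_\rho}$ for some $\rho=\rho(\Lambda)>0$. It also follows that, for small $r$, the preimage of $Q_r$ lies in $S_{m(Cr)}$. Since $dx=g\omega\,dp\,dq$,
\[
\int_{Q_r}\omega\le C|S_{m(Cr)}|\le Cm(r).
\]
Next, $m'(p)=y_1(p,0)$, so $m''=f\omega$ on $\{q=0\}$. Lemma \ref{lem:hopf} gives
\[
\int_r^{\rho/2}m''p^{-3}\,dp\le Cm(r)r^{-4}\qquad\text{for }r\le r_0(\Lambda)\le\rho/4 .
\]
Set $\Psi(r)=\int_r^{\rho/2}m\,p^{-5}\,dp$. Integrating by parts twice, and using $rm'(r)\le m(2r)\le Cm(r)$, we find
\[
12\,\Psi(r)\le\int_r^{\rho/2}\frac{m''}{p^3}\,dp+\frac{m'(r)}{r^3}+\frac{3m(r)}{r^4}
\le C\,\frac{m(r)}{r^4}=-Cr\Psi'(r).
\]
Thus $-r\Psi'\ge\delta_0\Psi$ for some $\delta_0\in(0,1)$. As $\Psi(r_0)\ge c$, we obtain $\Psi(r)\ge cr^{-\delta_0}$. Hence $m(r)\ge cr^{4-\delta_0}$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
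Fix $x_0\in D$ and $\mu$ with $1/4<\mu<1/(4-\delta_0)$. We claim that for a small $\theta=\theta(\Lambda)$ there is $K$ such that, for $x$ near $x_0$ and small $h$,
\begin{equation}\label{step}
d(x,h)\ge K\sqrt h\quad\Longrightarrow\quad d(x,\theta h)\le\theta^\mu d(x,h).
\end{equation}
Otherwise the conclusion fails along sequences $x_j\to x_0$ and $h_j\to0$ with $d(x_j,h_j)/\sqrt{h_j}\to\infty$. Rotate source and target together so that the normalizing matrix is $L_j=\operatorname{diag}(l_j,1/l_j)$ with $l_j\to\infty$. Pass to a blow-up $u_\infty$.

Near $x_0$, the density $f$ differs by $o(1)$ from the function equal to $f_\pm(x_0)$ on the two sides of the interface. The interface is a Lipschitz graph, so this function is nondecreasing along a fixed open arc of directions. For each $j$, choose a unit vector $e$ in that arc whose second component is bounded away from zero. The direction of $L_j^{-1}e$ tends to $\pm e_2$ along a subsequence. So the limiting source density is monotone in $x_2$. In the target, directions are transformed by $L_j$, and the same reasoning shows that the limiting density is monotone in $y_1$.

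Since $l_j\to\infty$, the ratio $d(x_j,\theta h_j)/d(x_j,h_j)$ converges to the ratio of the $x_1$-widths of the sections $S_\theta$ and $S_1$ of $u_\infty$. By Lemma \ref{lem:mono} this is at most $C\theta^{1/(4-\delta_0)}$, which is below $\theta^\mu$ for small $\theta$. This contradiction proves \eqref{step}.

In all cases, then, $d(x,\theta h)\le\max\{\theta^\mu d(x,h),K\sqrt h\}$. Because $\mu<1/2$, iteration gives $d(x,h)\le Ch^\mu$ near $x_0$. Now apply \eqref{holder} to $u$ and to $u^*$.
\end{proof}

\section{Jumps Across Hyperplanes}\label{sec:flat}

In this section $n$ is arbitrary. We assume that there are finitely many hyperplanes in the source, and finitely many in the target, such that $f$ and $g$ are Lipschitz on each of the cells they cut out.

\begin{definition}
Let $I$ be an open interval. A \emph{Lipschitz weak solution} of \eqref{POT} is a Lipschitz function $v$ on $I\times D$ such that each $v(t,\cdot)$ is strictly convex and $C^1$, and almost every $v(t,\cdot)$ is a solution with densities $e^{v_t}f$ and $g$. We write $M=\|v_t\|_\infty$.
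\end{definition}

Every solution of \eqref{OT} is a stationary example. By weak continuity of the Monge--Amp\`ere measure, (S1) and (S2) hold for every slice $v(t,\cdot)$, with constants that also depend on $M$.

\begin{theorem}\label{thm:flat}
Let $f,g$ be as above and let $v$ be a Lipschitz weak solution. On each compact subset of $I\times D$ there is $C$ such that, for $0<r=|x-x'|\le1/2$,
\[
e^{-C\sqrt{\log(1/r)}}\le\frac{|\nabla v(t,x)-\nabla v(t,x')|}{|x-x'|}\le e^{C\sqrt{\log(1/r)}} .
\]
In the stationary case, moreover, $T\in W^{1,p}_{\rm loc}$ for every finite $p$.
\end{theorem}

\subsection{A Monotonicity Formula}

The rescaling \eqref{rescale}, with time multiplied by $h$, preserves \eqref{POT}. We may therefore suppose that $[-1,0]\subset I$ and that $U=v(0,\cdot)$ is normalized. Sections below are those of $U$. Constants depend only on $n,\Lambda,M$, the number of hyperplanes and the Lipschitz constants on the cells.

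Let $v^*(t,y)=\max_{x\in\overline{S_1}}(x\cdot y-v(t,x))$ and $U^*=v^*(0,\cdot)$. We use the parameter $\beta=-1/(2t)$, and take $\beta\ge\beta_0$ with $\beta_0$ large. Then
\begin{equation}\label{close}
\beta|v-U|\le M/2,\qquad\beta|v^*-U^*|\le M/2 .
\end{equation}
Fix a small $\rho$ such that $B_{2\rho}\subset S_1$ and the maximum defining $v^*$ is interior for $|y|\le2\rho$. By (S2), both $U(z)$ and $U^*(z)$ lie between $c|z|^C$ and $C|z|^{1+c}$ on $B_{2\rho}$. Define
\[
Z_1=\int_{B_\rho}e^{-\beta v}f\,dx,\qquad Z_2=\int_{B_\rho}e^{-\beta v^*}g\,dy,\qquad\Theta=\beta^nZ_1Z_2 .
\]
By \eqref{close} and (S1), $Z_1\approx Z_2\approx\beta^{-n/2}$. Hence $\Theta\approx1$.

The quantity $\Theta$ is a weighted functional volume product. Monotonicity of the volume product along a heat flow was discovered by Nakamura and Tsuji \cite{NT}. The choice $\beta=-1/(2t)$ imitates Huisken's formula \cite{Huisken}; see \cite{BWW} for the relation of \eqref{POT} to mean curvature flow.

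Let $E_1$ and $E_2$ be the expectations for the probability densities $Z_1^{-1}e^{-\beta v}f$ and $Z_2^{-1}e^{-\beta v^*}g$ on $B_\rho$. We regard both measures as living on the graph $y=\nabla v(t,x)$, where $v+v^*=x\cdot y$. Set
\[
\ell=\beta(v^*-v)-v_t,\qquad R=\sup_{S_{1/\beta}}|x|,\qquad w=\frac{|x|^2}{E_1|x|^2}.
\]
Convexity gives $|x|\le R(1+\beta U)$ and $x\cdot y\le v(t,2x)-v(t,x)$. With \eqref{close}, (S1) and (S2), we obtain for $|x|<\rho$ and every $k\ge1$
\begin{equation}\label{moments}
E_1|x|^2\approx R^2,\qquad |\ell|+\sqrt w\le C(1+\beta U),\qquad E_1(1+\beta U)^k\le C_k .
\end{equation}
We write $\mathcal E$ for any function of $\beta$ with $\int_{\beta_0}^\infty|\mathcal E|\,d\beta/\beta\le C$. An integration by parts, carried out in the appendix, gives
\begin{equation}\label{euler}
E_1[\beta x\cdot y]=n+\mathcal E,\qquad E_2[\beta x\cdot y]=n+\mathcal E,\qquad E_1[w\,\beta x\cdot y]=n+2+\mathcal E .
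\end{equation}

\begin{lemma}\label{lem:flat}
There is a function $J(\beta)\ge0$ such that, for almost every $\beta\ge\beta_0$,
\begin{equation}\label{monotone}
\frac{d\log\Theta}{d\log\beta}=\frac J2+\mathcal E,\qquad
\frac{d\log(\beta E_1|x|^2)}{d\log\beta}\le C\sqrt J+\mathcal E .
\end{equation}
Consequently $\diam S_h\le C\sqrt h\,\exp\big(C\sqrt{\log(1/h)}\big)$ for $0<h\le1$.
\end{lemma}

\begin{proof}
The function $v(t,x)+v^*(t,y)-x\cdot y$ is nonnegative and vanishes on the graph. The map $\nabla v(t,\cdot)$ and its inverse preserve null sets. So for almost every $t$ we have $v_t^*=-v_t$ almost everywhere on the graph.

Let a prime denote $d/d\log\beta$, taken at fixed $x$ for $v$ and at fixed $y$ for $v^*$. Since $t'=1/(2\beta)$,
\[
(\beta v)'=\tfrac12(\beta x\cdot y-\ell),\qquad(\beta v^*)'=\tfrac12(\beta x\cdot y+\ell).
\]
All integrals involved are locally Lipschitz in $\beta$. Differentiating them and using \eqref{euler}, we get
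\begin{equation}\label{derivs}
(\log\Theta)'=\tfrac12(E_1\ell-E_2\ell)+\mathcal E,\qquad
\big(\log(\beta E_1|x|^2)\big)'=\tfrac12E_1[(w-1)\ell]+\mathcal E .
\end{equation}

Let $G$ be the part of the graph where $|x|,|y|<\rho$. Off $G$, one of $v,v^*$ is at least $c$. Then $x\cdot y\ge c/2$, so both $|x|$ and $|y|$ are bounded below, and hence so are both $v$ and $v^*$ by a positive constant. Conditioning on $G$ therefore changes the expectations in \eqref{derivs} by $O(e^{-c\beta})$.

Call the conditioned measures $P_1$ and $P_2$. The equation says that $g\,dy=e^{v_t}f\,dx$. Thus $dP_2=e^{-\bar\ell}dP_1$, where $\bar\ell-\ell$ is a constant. This constant is bounded because $Z_1\approx Z_2$. Define
\begin{equation}\label{J}
J=\int\ell\,d(P_1-P_2)=\int\bar\ell\,(1-e^{-\bar\ell})\,dP_1\ge\int\frac{\bar\ell^{\,2}}{1+|\bar\ell|}\,dP_1 .
\end{equation}
This gives the first formula in \eqref{monotone}. Since $E_1w=1$, we may replace $\ell$ by $\bar\ell$ in the second formula of \eqref{derivs}. By Cauchy--Schwarz and \eqref{moments},
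\[
\int|w-1|\,|\bar\ell|\,dP_1\le\sqrt J\,\Big(\int(w+1)^2(1+|\bar\ell|)\,dP_1\Big)^{1/2}\le C\sqrt J .
\]
This gives the second formula in \eqref{monotone}.

As $\Theta\approx1$, the first formula implies $\int_{\beta_0}^\infty J\,d\beta/\beta\le C$. Integrating the second and applying Cauchy--Schwarz again yields $\log(\beta R^2)\le C+C\sqrt{\log\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
On a compact set, the initial normalization can be made with a fixed height and bounded matrices. By Lemma \ref{lem:flat}, a matrix $L$ normalizing $S_h$ satisfies $|L|\le Ce^{C\sqrt{\log(1/h)}}$. Since $\det L=1$, a bound of the same form holds for $L^{-1}$. By (S1), for $x\in\partial S_h$ both $|x|$ and $|\nabla U(x)|$ are within such a factor of $\sqrt h$. This proves the first assertion.

Now let $v=u$ be stationary. Suppose that $x$ and $T(x)$ are at distance at least $s$ from the respective hyperplanes, with $s$ small. Then $S_{s^3}(x)$ and its image avoid the hyperplanes. After normalization the densities are uniformly Lipschitz there. The interior $C^{1,\alpha}$ and $C^{2,\alpha}$ estimates \cite{C90,C91} give $|D^2u(x)|\le C|L^{-1}|^2\le e^{C\sqrt{\log(1/s)}}$. The excluded points of a compact set have measure $O(s)$. So $D^2u\in L^p_{\rm loc}$ for all finite $p$. Finally, $D^2u$ has no singular part, by \cite{DF}.
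\end{proof}

\section{Jumps Across Smooth Curves}\label{sec:smooth}

\begin{theorem}\label{thm:half}
Let $u$ be a planar solution whose densities are piecewise continuous with $C^{2,1}$ interfaces. Then $T$ and $T^{-1}$ are locally $C^{0,1/2}$.
\end{theorem}

Fix $x_0\in D$ and set
\[
N(x,h)=\frac{d(x,h)^3}{h},\qquad\Delta(x)=|x-x_0|+|T(x)-T(x_0)| .
\]
Normalizing a section magnifies the curvature of a curve along its long axis by a factor comparable to $N$. The next lemma shows that $N$ cannot stay large.

\begin{lemma}\label{lem:gap}
There are $\theta\in(0,1)$ and $K,\eta,h_0>0$ such that, for $h\le h_0$,
\[
N(x,h)\ge K\ \text{ and }\ N(x,h)\Delta(x)\le\eta\quad\Longrightarrow\quad N(x,\theta h)\le\tfrac12N(x,h).
\]
\end{lemma}

\begin{proof}
We choose $\theta=\theta(\Lambda)$ at the end. If the lemma fails, its conclusion fails along sequences with $h_j\to0$, $N_j=N(x_j,h_j)\to\infty$ and $N_j\Delta(x_j)\to0$. Put $d_j=d(x_j,h_j)$. By Theorem \ref{thm:third}, $N_jd_j=d_j^4/h_j\to0$. Hence
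\begin{equation}\label{small}
N_j\big(\Delta(x_j)+d_j\big)\to0 .
\end{equation}
Also $d_j^2/h_j\to\infty$. As before, center at $x_j$ and rotate so that $L_j=\operatorname{diag}(l_j,1/l_j)$ with $l_j\to\infty$. We may assume that the rotations converge and that the rescalings converge to a blow-up. Let $a_j=l_j\sqrt{h_j}\approx d_j$.

We show that the limiting source density is constant on the cells cut out by at most two lines. Let $\Gamma$ be the interface through $x_0$.

Suppose first that, in the limiting frame, the tangent to $\Gamma$ at $x_0$ is not horizontal. Then the rescaled curves are graphs over the vertical axis with slope $O(l_j^{-2})$. They converge to a vertical line or leave every compact set.

Otherwise $\Gamma$ is a graph $x_2=\gamma_j(x_1)$ with uniform $C^{2,1}$ bounds. The rescaled curve is the graph of
\[
\tilde\gamma_j(\xi)=\frac{a_j}{h_j}\gamma_j(a_j\xi),\qquad\text{so that}\qquad
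\tilde\gamma_j''(\xi)=\frac{a_j^3}{h_j}\gamma_j''(a_j\xi).
\]
For bounded $\xi$, the corresponding points of $\Gamma$ are within $O(\Delta(x_j)+d_j)$ of $x_0$. There are two cases.
\begin{itemize}
\item The curvature of $\Gamma$ vanishes at $x_0$. Curvature is Lipschitz, so \eqref{small} gives $\tilde\gamma_j''\to0$ locally uniformly. A subsequence of the epigraphs converges in $L^1_{\rm loc}$ to a half-plane, the plane or the empty set.
\item The curvature does not vanish at $x_0$. Then $\tilde\gamma_j''\to+\infty$ locally uniformly, after a reflection if necessary. On any bounded interval, $\{\tilde\gamma_j<0\}$ is eventually an interval, and the measure of $\{|\tilde\gamma_j|\le b\}$ tends to zero for each $b$. A subsequence of the epigraphs converges in $L^1_{\rm loc}$ to $I_0\times\R$, where $I_0$ is an interval, possibly empty or unbounded.
\end{itemize}
This proves the statement about the source. The target is rescaled by the same factors with the axes exchanged, so the same statement holds for the limiting target density.

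Lemma \ref{lem:flat} therefore applies to the blow-up, with constants depending only on $\Lambda$. It gives $\diam S_\theta\le C\theta^{2/5}$. Hence $d(x_j,\theta h_j)\le C\theta^{2/5}d_j$ for large $j$, and so $N(x_j,\theta h_j)\le C\theta^{1/5}N_j$. Choosing $\theta$ with $C\theta^{1/5}<1/2$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Choose $K'\ge K/\theta$ such that $N(x,h_0)\le K'$ near $x_0$. Restrict further to the neighborhood where $\Delta(x)\le\eta/K'$. Suppose that $h\le h_0$ and $N(x,h)\le K'$. If $N(x,h)\ge K$, Lemma \ref{lem:gap} gives $N(x,\theta h)\le K'$. If $N(x,h)<K$, then $N(x,\theta h)\le N(x,h)/\theta\le K'$. By induction, $d(x,h)\le Ch^{1/3}$ for all $h\le h_0$. Apply \eqref{holder} to $u$ and to $u^*$.
\end{proof}

\section{Examples and Sharpness}\label{sec:ex}

\subsection{Crossing Curves}

\begin{theorem}\label{thm:ex}
For every $k\in(1,3)$ there are $\e\in(0,1)$ and $c_->0$ with the following property. Let
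\[
\gamma(x_1)=\begin{cases}x_1^k,&x_1\ge0,\\ c_-|x_1|^k,&x_1<0,\end{cases}\qquad
f(x)=\begin{cases}\e^2,&x_2>\gamma(x_1),\\ 1,&x_2<\gamma(x_1),\end{cases}\qquad
g(y_1,y_2)=f(y_2,y_1).
\]
There is a solution on $\R^2$ with these densities whose gradient $T$ is a homeomorphism of $\R^2$ fixing the origin. At the origin, neither $T$ nor $T^{-1}$ is H\"older continuous with an exponent above $1/k$. For $k=2$ we have $c_-=1$ and $\e^{-2}=11+8\sqrt2$.
\end{theorem}

\begin{proof}
We solve \eqref{CR} in three sectors. Put $\alpha=3\pi/(4k)$ and $q_0=\tan(\alpha-\pi/4)>0$. There is a unique $\e\in(0,1)$ such that
\begin{equation}\label{angles}
(k+1)a+kb=\frac\pi2,\qquad\text{where }a=\arctan\e,\quad b=\arctan(\e/q_0).
\end{equation}
Cut the $(p,q)$ plane along the rays through $(1,1)$, $(-1,q_0)$ and $(q_0,-1)$. Let $\Sigma_1$ be the sector containing the positive $q$-axis, $\Sigma_2$ its mirror image in the diagonal, and $\Sigma_3$ the remaining sector.

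On $\Sigma_1$, write $q+i\e p=re^{i\vartheta}$ with $-b\le\vartheta\le a$, and set
\[
\e x_2+iy_1=(\cos a)^{k-1}r^ke^{ik(\vartheta+b)} .
\]
By \eqref{angles}, $x_2=y_1=1$ at $(1,1)$. At $(-1,q_0)$ we have $y_1=0$ and
\[
x_2=c_-:=\frac{\sin^{k-1}a}{\sin^kb}.
\]
On $\Sigma_2$, set $x_2(p,q)=y_1(q,p)$ and $y_1(p,q)=x_2(q,p)$. On $\Sigma_3$, write $q+ip=re^{i(\varphi-3\pi/4)}$ with $|\varphi|\le\alpha$, and set
\[
x_2+iy_1=c_3\,r^ke^{i(k\varphi-3\pi/4)} .
\]
This is real and positive on the ray $\varphi=\alpha$ through $(-1,q_0)$. Choose $c_3>0$ so that it matches $\Sigma_1$ there. By symmetry it matches $\Sigma_2$ on the ray $\varphi=-\alpha$.

Thus $x_2$ and $y_1$ are locally Lipschitz and homogeneous of degree $k$. The Cauchy--Riemann equations give
\[
\partial_px_2+\partial_qy_1=0,\qquad\partial_py_1=A\,\partial_qx_2,\qquad
A=\e^2,\ \e^{-2},\ 1\ \text{ on }\Sigma_1,\ \Sigma_2,\ \Sigma_3 .
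\]

We check that $\partial_qx_2>0$. On $\Sigma_1$ it is a positive multiple of $r^{k-1}\cos(k(\vartheta+b)-\vartheta)$. The angle runs from $b$ to $\pi/2-2a$, so the cosine is positive. The sector $\Sigma_2$ follows by symmetry. On $\Sigma_3$ it is a positive multiple of $r^{k-1}\cos((k-1)\varphi)$, and $(k-1)\alpha<\pi/2$ precisely because $k<3$. Hence $\partial_qx_2$ and $\partial_py_1$ are comparable to $|(p,q)|^{k-1}$. It follows that
\[
(p,q)\mapsto x=(p,x_2)\qquad\text{and}\qquad(p,q)\mapsto y=(y_1,q)
\]
are homeomorphisms of the plane, locally bi-Lipschitz away from the origin.

Let $W$ be a primitive of the closed form $y_1\,dp-x_2\,dq$. It is convex in $p$ and strictly concave in $q$. Therefore
\[
u(x)=\max_q\,[W(x_1,q)+qx_2]
\]
is convex and $C^1$, with $\nabla u(x)=y$. Its gradient is injective, so it is strictly convex. Its Jacobian is $\partial_py_1/\partial_qx_2=A$. The sector $\Sigma_1$ corresponds to $\{x_2>\gamma(x_1)\}$, and $\Sigma_2$ corresponds to $\{y_1>\gamma(y_2)\}$. So $A=f(x)/g(y)$, and $u$ is a solution.

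On the line $p=0$ we have $|T(0,x_2)|\ge|q|\ge c|x_2|^{1/k}$. The same holds for $T^{-1}$ by symmetry.

Finally let $k=2$, so that $q_0=\tan(\pi/8)=\sqrt2-1$. Put $\sigma=(\sqrt2-1)/2$, a root of $4\sigma^2+4\sigma=1$. Define acute angles by $\sin a=\sin^2b=\sigma$. Then
\[
\sin3a=3\sigma-4\sigma^3=1-2\sigma=\cos2b,\qquad
\frac{\tan^2a}{\tan^2b}=\frac{\sigma}{1+\sigma}=q_0^2 .
\]
These angles therefore solve \eqref{angles}. We get $c_-=1$ and $\e^{-2}=\sigma^{-2}-1=11+8\sqrt2$.
\end{proof}

To obtain a transport problem as in the introduction, let $\Omega^*$ be the unit disc and $\Omega=T^{-1}(\Omega^*)$. For $k=2$ the interfaces are the parabolas $x_2=x_1^2$ and $y_1=y_2^2$. So Theorem \ref{thm:half} is sharp even for analytic curves. For $2<k<3$ the interfaces are $C^{2,k-2}$. Letting $k\to3$ shows that $1/3$ is the best exponent valid for all $\Lambda$, even for $C^{2,\beta}$ curves with any fixed $\beta<1$. It also shows that $C^{2,1}$ cannot be weakened to $C^{2,\beta}$ in Theorem \ref{thm:half}.

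\subsection{A Corner}

\begin{example}
Let $n=2$ and $g=1$. Let $f=2$ on the first quadrant and $f=1$ elsewhere. Then no solution has a Lipschitz gradient near the origin.
\end{example}

\begin{proof}
Suppose one does, and normalize it at the origin. The quadrant becomes a sector bounded by two nonparallel rays. Since $U\le C|x|^2$, (S1) shows that $S_h$ is comparable to $B_{\sqrt h}$. By the proof of Lemma \ref{lem:flat}, $J(\beta_j)\to0$ for some $\beta_j\to\infty$. Let $V$ be a limit of $\beta_jU(x/\sqrt{\beta_j})$. By \eqref{J}, $x\cdot\nabla V-2V$ is constant, and it vanishes at the origin.

So $V=r^2P(\vartheta)^2/2$ in polar coordinates. In each of the two sectors $V$ is smooth and $P^3(P+P'')=f$. Any Cauchy data for this equation with $P>0$ are realized by a quadratic form. By uniqueness, $V$ is a quadratic form on each sector. The gradients of the two forms agree on two nonparallel rays, so the forms coincide. This is impossible, because their determinants differ.
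\end{proof}

\section*{Conclusion and Outlook}

When both planar densities jump, the best H\"older exponent valid for all sizes of jumps is $1/3$ for Lipschitz interfaces and $1/2$ for $C^{2,1}$ interfaces. Theorems \ref{thm:third} and \ref{thm:half} also apply to a time slice of \eqref{POT} at which the equation holds with $v_t$ continuous, since $e^{v_t}f$ then has the same interface as $f$. The example with two parabolas shows that the bounded second derivatives seen in \cite{BKS} cannot be expected in the plane, even for two-valued densities with analytic interfaces.

All our estimates are interior. The H\"older constants in the planar theorems come from compactness and are not explicit. Theorem \ref{thm:flat} is an a priori estimate, and we have not addressed existence or convergence of the flow. We also leave open curved interfaces in dimension three and higher, and junctions of several curves within one density.

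\appendix
\section{Error Estimates for the Monotonicity Formula}

We prove \eqref{euler}. Let $F=f\mathbf 1_{B_\rho}$, a function of bounded variation. Let $\phi=1$ and $j=0$, or $\phi=w$ and $j=2$. Integrating $\operatorname{div}(x\phi e^{-\beta v})$ against $F$ gives
\[
E_1[\phi\,\beta x\cdot y]-(n+j)=\frac1{Z_1}\int\phi\,e^{-\beta v}\,x\cdot DF .
\]
By \eqref{close} and \eqref{moments}, the right side is at most $C\beta^{n/2}\int e^{-\beta U/2}\,|x\cdot DF|$ in absolute value. If $r_\Pi$ is the distance from the origin to a source hyperplane $\Pi$, then
\[
|x\cdot DF|\le C|x|\mathbf 1_{B_\rho}\,dx+C\,\mathcal H^{n-1}|_{\partial B_\rho}+C\sum_\Pi r_\Pi\,\mathcal H^{n-1}|_{\Pi\cap B_\rho}.
\]
The first term contributes at most $CR\le C\beta^{-c}$, by (S2). The second contributes $O(e^{-c\beta})$. Both are integrable against $d\beta/\beta$.

Now fix $\Pi$ meeting $B_\rho$, with $r_\Pi>0$. Integrating its contribution against $d\beta/\beta$ gives at most
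\[
C\,r_\Pi\int_{\Pi\cap S_1}U^{-n/2}\,d\mathcal H^{n-1}.
\]
Let $h_\Pi$ be the minimum of $U$ on $\Pi\cap S_1$, and let $b(h)$ be the width of $S_h$ in the direction normal to $\Pi$. For $h_\Pi\le h\le1$, convexity and (S2) give
\[
b(h)\,\mathcal H^{n-1}(\Pi\cap S_h)\le n|S_h|\le Ch^{n/2},\qquad
r_\Pi\le b(h_\Pi)\le C(h_\Pi/h)^c\,b(h).
\]
The layer $S_h\setminus S_{h/2}$ therefore contributes at most $C(h_\Pi/h)^c$. The sum over dyadic $h\ge h_\Pi$ is bounded, whatever the position of $\Pi$. This proves the first and third identities in \eqref{euler}.

The second identity follows from the same argument applied to $v^*$, $U^*$ and $g$. The sections of $U^*$ below a fixed small height are compactly contained in $B_\rho$, and the rest of $B_\rho$ contributes $O(e^{-c\beta})$.

\end{document}
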